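# Quadratic Memory Is Necessary for Near-Optimal Regret in Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear contextual bandits with two actions in dimension $d$ admit regret $\widetilde O(\sqrt{dT})$, but the algorithms that attain this rate store $d\times d$ matrices. Gradient methods store one vector and guarantee only $O(T^{3/4})$. We show that for arbitrary contexts there is essentially no intermediate option. For any $\delta>0$ and any horizon polynomial in $d$, every randomized learner with $d^{2-\delta}$ bits of memory has regret $\Omega(T^{3/4})$, even if the contexts are fixed in advance. This is tight up to a constant factor. Moreover, no learner with $d^2/\log^2 d$ bits can guarantee regret $\sqrt{dT}\,\mathrm{polylog}(dT)$. The same construction shows that online gradient descent for least squares and the Perceptron are rate-optimal among learners with $d^{2-\delta}$ bits. The proof combines a tree of matrix random walks with an entropy inequality obtained from posterior replicas.

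## 1 Introduction

The linear contextual bandit is a basic model of sequential decision making with side information. In round $t=1,\dots,T$, a learner sees contexts $x_{t,1},x_{t,2}\in\mathbb R^d$, chooses an action $I_t\in\{1,2\}$, and receives a reward with mean $x_{t,I_t}^\top\theta^*$. The parameter $\theta^*$ is unknown. Performance is measured by the regret

$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\Big(\max_{i}x_{t,i}^\top\theta^*-x_{t,I_t}^\top\theta^*\Big).\tag{1}$$

We work with two actions, since a lower bound for this case extends to more actions by duplication.

Two classical approaches handle arbitrary context sequences. Confidence-bound methods based on least squares attain $\widetilde O(\sqrt{dT})$, which is optimal up to logarithms (Auer, 2002; Chu et al., 2011; Li et al., 2019). They maintain Gram matrices and so use at least $d^2$ memory. Gradient descent with randomized exploration uses nearly linear memory and attains $O(T^{3/4})$ in any dimension (Abe and Long, 1999; Foster and Rakhlin, 2020). The second rate is worse once $T\gg d^2$. Our goal is to determine whether a learner with subquadratic memory can close any part of this gap.

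### 1.1 Existing Methods and Challenges

Several works replace least squares by stochastic gradient updates. Korda et al. (2015) prove a regret bound when the design has a controlled smallest eigenvalue, and study the general case empirically. Ding et al. (2021) obtain $\sqrt T$ regret for i.i.d. contexts that satisfy a diversity condition. Ash et al. (2022) approximate confidence widths by an ensemble of regressors. Their analysis uses exact least-squares solutions, and they note that it does not improve on the quadratic cost. Another approach is to sketch the Gram matrix (Kuzborskij et al., 2019; Yang et al., 2026), which is effective when the contexts have suitable low-rank structure. None of these results says whether extra assumptions are needed.

Memory lower bounds for learning have developed quickly since Raz (2016). For linear regression with Gaussian features, Sharan et al. (2019) show that subquadratic memory raises the sample size for accuracy $\epsilon$ to $\Omega(d\log\log(1/\epsilon))$. Dagan et al. (2019) prove quadratic space bounds for linear prediction problems on streams of about $d$ examples. Marsden et al. (2022) and Chen and Peng (2023) show that memory restrictions increase the query complexity of convex optimization by a power of $d$. Changing the exponent of $T$ in (1) requires a penalty of a different kind, one that grows polynomially in $1/\epsilon$.

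The closest earlier result is due to Blanchard (2024), who obtains such a penalty for finding a point in a convex set with a separation oracle. For $\delta\in[0,1/4]$, randomized algorithms with fewer than $d^{1+\delta}$ bits need $d^{-2\delta}\epsilon^{-2(1-4\delta)+o(1)}$ queries. This exponent vanishes at memory $d^{5/4}$. In addition, an algorithm in that model must propose a point of $\mathbb R^d$, which the oracle then uses to select its answer. A bandit learner proposes no such point, and its contexts may be fixed before play. We know of no regret lower bound that is polynomially larger than $\sqrt{dT}$ for learners with $d^{1+\Omega(1)}$ bits.

### 1.2 Our Contributions

We prove that $T^{3/4}$ is the minimax rate for all memory budgets from $O(d\log(dT))$ to $d^{2-\delta}$ and all polynomial horizons. Throughout this range, a learner gains at most a constant factor from the finiteness of the dimension. We also determine the memory needed for near-optimal regret, which is $d^2$ up to logarithmic factors. Table 1 summarizes the rates.

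| Memory in bits | Upper bound | Earlier lower bound | Our lower bound |
|---|---|---|---|
| $O(d\log(dT))$ to $d^{2-\delta}$ | $O(T^{3/4})$ | $\sqrt{dT}$, up to logarithms | $\Omega(T^{3/4})$ |
| $O(d^2\log^2(dT))$ or more | $\widetilde O(\sqrt{dT})$ | $\sqrt{dT}$, up to logarithms | — |

*Table 1: Regret for $d^2\le T\le d^a$, with $a$ and $\delta$ fixed.*

The proof has two ingredients. The first is a linear construction that turns one hidden vector into $q$ hidden vectors of half the dimension, while reducing the signal by only a factor of order $\sqrt q$. We iterate it along a tree. Multiplying hardness across nested time scales is also the strategy of Blanchard (2024), and deriving secrets along a tree goes back to Goldreich et al. (1986).

The second ingredient bounds what one step of the construction reveals. It requires no structure of the learner's posterior, and it carries the previously acquired information forward with a coefficient close to one. It can therefore be applied polynomially many times. Its proof draws independent copies from a posterior and averages a chain rule over them. Posterior replicas are a standard device, and the averaging is in the spirit of pinning lemmas (Montanari, 2008; Raghavendra and Tan, 2012). The idea of charging many linearly independent vectors to a single memory budget appears in Dagan et al. (2019) and Marsden et al. (2022).

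## 2 Methodology

We construct a long sequence of labeled examples that are all explained by one linear function, but whose labels remain hard to predict with limited memory. Each example will later become a block of bandit rounds. Logarithms are natural unless a base is shown, and $\|\cdot\|$ is the Euclidean or operator norm.

Fix integers $m,q\ge1$, and let $d$ be large in terms of $m$. Consider the complete $q$-ary tree of depth $m$. A node $\nu$ at depth $j$ carries a *secret* $\theta^\nu\in\mathbb R^{d_j}$, where

$$d_m=8\Big\lfloor\frac{d-1}{2^{m+3}}\Big\rfloor\ge\frac{d}{2^{m+1}},\qquad d_j=2^{m-j}d_m.$$

The root secret is $\theta^\varnothing\sim N(0,I_{d_0})$.

At an internal node, split the secret into halves $(u,w)\in\mathbb R^p\times\mathbb R^p$. Draw fresh $p\times p$ matrices $W_0,G_1,\dots,G_q$ with independent centered Gaussian entries. The variance is $q$ for $W_0$ and $1$ for each $G_k$. Set

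$$W_k=W_{k-1}+G_k,\qquad A_k=\frac{W_k}{\sqrt{pq}},\qquad v_k=u+A_kw.$$

The secret of the $k$-th child $\nu k$ is

$$\theta^{\nu k}=\frac{G_kw}{\sqrt p}=\sqrt q\,\big([I,A_k]\theta^\nu-v_{k-1}\big).\tag{2}$$

By induction, every coordinate of every secret has second moment $1$.

Define the *path record* by $P_{\nu k}=(P_\nu,W_k,v_{k-1})$, with $P_\varnothing$ empty. For $\nu$ at depth $j$, also define

$$B_{\nu k}=[I,A_k]B_\nu,\qquad b_{\nu k}=[I,A_k]b_\nu+q^{-j/2}v_{k-1},$$

starting from $B_\varnothing=I$ and $b_\varnothing=0$. Then $(B_\nu,b_\nu)$ is a function of $P_\nu$, and (2) gives

$$q^{-j/2}\theta^\nu=B_\nu\theta^\varnothing-b_\nu.\tag{3}$$

Algorithm 1 turns each coordinate of each leaf secret into an example. It uses the constants

$$\lambda=52^m,\qquad\beta=\frac{e^{-2\lambda}}{16},\qquad c_0=\frac{\beta}{24\cdot5^m}.\tag{4}$$

**Algorithm 1: Generation of hard examples**

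1. Generate the tree, and set $\theta^*=(\theta^\varnothing,\sqrt d)/(3\sqrt d)$.
2. Visit the leaves $\nu$ from left to right. At each leaf, for $i=1,\dots,d_m$:
   - Draw a fresh $z\sim N(0,1)$. Set $\tau=(\theta^\nu_i+z)/2$ and $\kappa=|\theta^\nu_i-z|/2$.
   - If $\kappa<\beta$, output $(x,y)=(0,0)$.
   - Otherwise, output $y=\mathrm{sign}(\theta^\nu_i-z)$ and
   $$x=\frac{\beta}{8\cdot5^m\kappa}\Big((B_\nu)_{i,\cdot},\ -\frac{(b_\nu)_i+q^{-m/2}\tau}{\sqrt d}\Big).$$

Vectors are padded with zeros to dimension $d$. By (3) and the identity $\theta_i^\nu-\tau=\kappa\,\mathrm{sign}(\theta_i^\nu-z)$, every example satisfies

$$x^\top\theta^*=\frac{c_0}{\sqrt{dq^m}}\,y.\tag{5}$$

The intuition is as follows. A learner that remembered $W_{k-1}$ could subtract it from $W_k$ and solve $G_kw=\sqrt p\,\theta^{\nu k}$ for $w$. With subquadratic memory it can retain little of $W_{k-1}$, so it sees the right-hand side of this system without most of the coefficients. Later matrices do not help it recover $G_k$, because the walk has independent increments.

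## 3 Main Theoretical Guarantees

We first specify the instances and the learners.

**Assumption 1.** The parameter $\theta^*$ and all contexts lie in the unit ball and are fixed before play. Given the past and the chosen action, the reward lies in $[-1,1]$ and has mean $x_{t,I_t}^\top\theta^*$.

**Assumption 2.** Between rounds, the learner retains a state in $\{0,1\}^M$, whose initial value is fixed. Its action is a measurable function of the round index, the state, the current contexts and an independent random seed. Its next state is a measurable function of these quantities and the reward.

Computation and working memory within a round are unrestricted. The seed may be infinite and may be reread at no cost.

**Theorem 1.** *For every integer $m\ge1$ there is $c=c(m)>0$ such that the following holds for all sufficiently large $d$. Let $M\ge d$ and*

$$T\le d^2\Big(\frac{c\,d^2}{M\log d}\Big)^m.\tag{6}$$

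*For every learner satisfying Assumption 2, there is an instance satisfying Assumption 1, with rewards in $\{-1,1\}$, on which*

$$\mathrm{Reg}(T)\ge c\,T^{3/4}.$$

The matching upper bound is a finite-precision version of the algorithm of Abe and Long (1999). We include its short proof in Appendix A.3.

**Proposition 2.** *There is a learner with $d\lceil\log_2(2dT+1)\rceil$ bits whose regret is at most $8T^{3/4}$ on every instance satisfying Assumption 1.*

Theorem 1 has two main consequences. First, fix $\delta\in(0,1)$ and $a\ge1$, and take $m=\lceil 2a/\delta\rceil$. For large $d$, condition (6) holds whenever $M\le d^{2-\delta}$ and $T\le d^a$. Hence the minimax regret is $\Theta_{a,\delta}(T^{3/4})$ for

$$d\lceil\log_2(2dT+1)\rceil\le M\le d^{2-\delta},\qquad T\le d^a.$$

Second, suppose only that $M\le d^2/\log^2d$, and take $T=\lfloor d^2(c\log d)^m\rfloor$. The lower bound is then of order $\sqrt{dT}\,(\log d)^{m/4}$. Since $m$ is arbitrary, no such learner can guarantee regret $\sqrt{dT}\,\mathrm{polylog}(dT)$. By contrast, $O(d^2\log^2(dT))$ bits suffice for that guarantee; see Appendix B.

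## 4 Ideas behind the Main Guarantees

We prove Theorem 1 in three stages. We first control one step of the matrix walk. We then show that every secret in the tree remains uncertain when the learner reaches it. Finally, we convert this uncertainty into prediction errors and regret.

Let $\gamma=\frac12\log(2\pi e)$, and let $h$ denote differential entropy. For $X\in\mathbb R^k$ with $\mathbb E\|X\|^2=k$, define the *deficiency*

$$\mathcal D(X\mid Z)=k\gamma-h(X\mid Z)=\mathbb E\,\mathrm{KL}\big(P_{X\mid Z}\,\|\,N(0,I_k)\big).$$

It is nonnegative and does not decrease under further conditioning. The standard facts that we use are listed in Appendix A.1.

### 4.1 One-Step Entropy Control via Posterior Replicas

In the next statement, $U$ represents what is retained from the past. It may depend on $w$ and $W$ in any way, and $w$ may depend on $W$.

**Theorem 3.** *Let $p$ be a multiple of $8$ and let $s\ge1$. Let $(w,W,U)$ be jointly distributed, where $w\in\mathbb R^p$ has $\mathbb E\|w\|^2=p$ and $W\in\mathbb R^{p\times p}$ has i.i.d. $N(0,s)$ entries. Let $G\in\mathbb R^{p\times p}$ have i.i.d. $N(0,1)$ entries and be independent of $(w,W,U)$. Put*

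$$W'=W+G,\qquad Y=Gw/\sqrt p.$$

*Suppose that $\Delta=\mathcal D(w\mid U,W)$ and $J=I(W;U)$ are finite. Then for every integer $1\le n\le p/2$,*

$$\mathcal D(w\mid U,W',Y)\le\Big(1+\frac{4n}{p}\Big)\Delta+\frac ps+\frac Jn+n(\log p+5),\tag{7}$$

$$\mathcal D(Y\mid U,W')\le5\Delta+p+\frac ps+\frac Jn.\tag{8}$$

Inequality (7) says that observing $Y$ reveals little more about $w$, provided that $W$ is forgotten. Inequality (8) says that $Y$ is hard to anticipate.

To prove them, we draw $n$ independent copies of $w$ given $(U,W)$ and reveal their images under $G$ one at a time. All these images draw on the same budget $J$ of information about the matrix, so some copy is charged at most $J/n$. Its component in the span of the earlier copies involves fewer than $n$ coefficients. The image of its remaining component is close to Gaussian noise. Since this copy has the same law as $w$, the resulting bounds apply to $w$ itself. The full proof is in Appendix A.2.

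### 4.2 From One Step to the Whole Tree

An *$M$-bit tracker* is a process $s_t=f_t(s_{t-1},x_t,y_t,\omega_t)\in\{0,1\}^M$ driven by a sequence of examples. Here $s_0$ is fixed, and the $\omega_t$ are independent of each other and of the construction. Run a tracker on the output of Algorithm 1, and let $S_\nu$ be its state just before the first example below node $\nu$.

**Theorem 4.** *Suppose that*

$$2q^2(\log p+5)(M+p)\le p^2\qquad\text{for all }p\in\{d_1,\dots,d_m\}.\tag{9}$$

*Then for every $M$-bit tracker and every node $\nu$ at depth $j$,*

$$\mathcal D(\theta^\nu\mid P_\nu,S_\nu)\le(52^j-1)\,d_j.$$

**Proof.** The deficiency at the root is zero. Assume the claim for an internal node $\nu$ at depth $j$. Write $\theta^\nu=(u,w)\in\mathbb R^{2p}$, $P=P_\nu$ and $L=2(52^j-1)$. Let $S_0=S_\nu$, and let $S_k$ be the state after the $k$-th child's subtree has been processed. The induction hypothesis reads

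$$h(u,w\mid P,S_0)\ge2p\gamma-Lp.\tag{10}$$

The matrices drawn at $\nu$ are independent of $(u,w,P,S_0)$. In particular, $\mathbb E\|v_k\|^2=(2+k/q)p\le3p$, and so $h(v_k)\le p\gamma+p$.

Define $\Delta_k=\mathcal D(w\mid P,S_k,v_k,W_k)$. Given $W_0$, the map $(u,w)\mapsto(v_0,w)$ has determinant one. The chain rule and (10) therefore give

$$\Delta_0\le(L+1)p.$$

We next bound the information retained about $W_k$. By (10) and $h(w\mid P)\le p\gamma$,

$$h(v_k\mid W_k,P)\ge h(v_k\mid w,W_k,P)=h(u\mid w,P)\ge p\gamma-Lp.$$

The matrix $W_k$ is independent of $P$, and $S_k$ takes at most $2^M$ values. Hence

$$I(W_k;P,S_k,v_k)\le M+I(W_k;v_k\mid P)\le M+(L+1)p\le(L+1)(M+p).\tag{11}$$

For $k=1,\dots,q$ in turn, apply Theorem 3 with

$$U=(P,S_{k-1},v_{k-1}),\quad W=W_{k-1},\quad G=G_k,\quad s=q+k-1,\quad n=\Big\lfloor\frac{p}{q(\log p+5)}\Big\rfloor.$$

The required independence holds because $G_k$ is not used before the $k$-th child. By (9), the quantity inside the floor is at least $2q$. Thus $1\le n\le p/2$ and $n\ge p/(2q(\log p+5))$. Together with (9) and (11), this gives

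$$\frac Jn\le\frac{(L+1)p}{q},\qquad\frac{4n}p\le\frac1q,\qquad n(\log p+5)\le\frac pq.$$

In this application $Y=\theta^{\nu k}$, and $(U,W_k)$ consists exactly of $(P_{\nu k},S_{\nu k})$. All examples below $\nu k$ are generated from $P_{\nu k}$, $Y$ and fresh randomness. Also $v_k=v_{k-1}+Y/\sqrt q$. It follows that $(P,S_k,v_k,W_k)$ is a function of $(U,W_k,Y)$ and of randomness independent of $(w,U,W_k,Y)$. Data processing and (7) yield

$$\Delta_k\le\Big(1+\frac1q\Big)\Delta_{k-1}+\frac{(L+3)p}{q}.$$

Therefore $\Delta_k+(L+3)p\le e(2L+4)p$ for every $k\le q$, which implies $\Delta_k\le(5L+8)p$. Finally, (8) gives

$$\mathcal D(\theta^{\nu k}\mid P_{\nu k},S_{\nu k})\le\big(5(5L+8)+2+(L+1)\big)p=(26L+43)p\le(52^{j+1}-1)p.$$

Since $p=d_{j+1}$, the induction is complete. ∎

### 4.3 From Entropy to Regret

For a tracker run on examples $(x_t,y_t)$, define

$$\mathrm{err}_t=\mathbb E\min_{y\in\{-1,1\}}\mathbb P(y_t=y\mid s_{t-1},x_t).$$

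Any sign predicted from $(s_{t-1},x_t)$ equals $-y_t$ with probability at least $\mathrm{err}_t$.

**Theorem 5.** *Fix $m\ge1$, let $c_0$ be as in (4), and let $d$ be sufficiently large. Suppose that $M\ge d$ and*

$$1\le N\le d\Big(\frac{c_0d^2}{M\log d}\Big)^{m/2}.$$

*There are a random $\theta^*\in\mathbb R^d$ and random examples $(x_t,y_t)\in\mathbb R^d\times\{-1,0,1\}$, $t=1,\dots,N$, such that:*

1. *$x_t^\top\theta^*=\epsilon y_t$ for all $t$, where $\epsilon=c_0/\sqrt N$.*
2. *With probability at least $1-c_0/20$, the vectors $\theta^*,x_1,\dots,x_N$ all lie in the unit ball.*
3. *Every $M$-bit tracker satisfies $\sum_{t=1}^N\mathrm{err}_t\ge c_0N$.*

**Proof.** If $N\le d$, let $x_t$ be the $t$-th basis vector, let the $y_t$ be independent uniform signs, and put $\theta^*=\epsilon\sum_ty_tx_t$. All three claims are immediate.

Suppose that $N>d$. Run Algorithm 1 with $q=\lfloor(N/d)^{1/m}\rfloor$. It produces $q^md_m$ examples, where

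$$\frac{N}{2\cdot4^m}\le q^md_m\le N.\tag{12}$$

Append copies of $(0,0)$ to reach length $N$, and multiply $\theta^*$ by $\sqrt{dq^m/N}\le1$. Claim 1 follows from (5).

For claim 2, consider the event that $\|\theta^\varnothing\|\le2\sqrt d$ and that, at every internal node, all the matrices satisfy $\|G_k\|\le3\sqrt p$ and $\|A_k\|\le3\sqrt2$. There are at most $3mq^m$ such matrices, and $q^2\le d$. The event therefore fails with probability at most $(3md^{m/2}+1)e^{-d_m/2}$, which is below $c_0/20$ for large $d$.

On this event $\|\theta^*\|\le1$, and every leaf satisfies $\|B_\nu\|\le5^m$ and $\|\theta^\nu\|\le2\cdot3^m\sqrt d$. By (3), $\|b_\nu\|\le4\cdot5^m\sqrt d$. When $\kappa\ge\beta$, we also have $(\beta/\kappa)|\tau|\le|\theta_i^\nu|+\beta\le3\cdot3^m\sqrt d$. Thus

$$\|x\|\le\frac{5^m+4\cdot5^m+3\cdot3^m}{8\cdot5^m}\le1.$$

For claim 3, we first verify (9). For large $d$, its left-hand side is at most

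$$8q^2M\log d\le8c_0d^2\le d^2/4^{m+1}\le p^2.$$

So Theorem 4 applies. Fix a leaf $\nu$. Let $Z_i$ consist of $P_\nu$, $S_\nu$, the coordinates $\theta^\nu_1,\dots,\theta^\nu_{i-1}$, and the variables $z$ and $\omega$ used for the first $i-1$ examples of this leaf. These last variables are independent of $(\theta^\nu,P_\nu,S_\nu)$, so the chain rule gives

$$\sum_{i=1}^{d_m}\mathcal D(\theta_i^\nu\mid Z_i)=\mathcal D(\theta^\nu\mid P_\nu,S_\nu)\le\lambda d_m.\tag{13}$$

Consider the $i$-th example of the leaf. The preceding state and the feature vector are functions of $Z_i$ and the unordered pair $\{\theta_i^\nu,z\}$. By concavity of the minimum, conditioning on these variables instead can only decrease $\mathrm{err}_t$.

Given $Z_i$, write the density of $\theta_i^\nu$ as $f\phi$, where $\phi$ is the standard normal density. The pair takes the values $a<b$, with $b-a\ge2\beta$, and has label $+1$ with density $f(b)\phi(a)\phi(b)$. For label $-1$, the factor $f(b)$ is replaced by $f(a)$. With $\xi,\xi'$ independent standard normals, the conditional error is therefore

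$$
\begin{aligned}
\tfrac12\mathbb E\big[\min\{f(\xi),f(\xi')\}\mathbf 1\{|\xi-\xi'|\ge2\beta\}\big]
&\ge\tfrac12\big(\mathbb E\min\{f(\xi),1\}\big)^2-\tfrac12\mathbb P(|\xi-\xi'|<2\beta)\\
&\ge\tfrac18e^{-2\,\mathrm{KL}(f\phi\,\|\,\phi)}-\beta.
\end{aligned}
$$

The first inequality uses $\min\{f(\xi),f(\xi')\}\ge\min\{f(\xi),1\}\min\{f(\xi'),1\}$. The second uses the Bretagnolle–Huber inequality.

Average over $Z_i$ and $i$. By Jensen's inequality and (13), the mean error in the leaf is at least $e^{-2\lambda}/8-\beta=\beta$. Summing over the leaves and using (12) gives $\sum_t\mathrm{err}_t\ge\beta N/(2\cdot4^m)\ge c_0N$. ∎

**Proof of Theorem 1.** Take $c=c_0^3/8$ and $N=\lfloor\sqrt T\rfloor$. Condition (6) allows us to apply Theorem 5.

Divide the first $N^2$ rounds into $N$ blocks of length $N$. Throughout block $j$, offer the contexts $x_j$ and $-x_j$, and identify an action with its sign $\alpha$. Draw conditionally independent signs $R_{j,1},\dots,R_{j,N}$ with mean $\epsilon y_j$. In the $l$-th round of the block, action $\alpha$ earns $\alpha R_{j,l}$, which has the required mean $\alpha x_j^\top\theta^*$. Any remaining rounds have zero contexts. If a context lies outside the unit ball, give the learner its projection; we discard these instances below.

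Fix the learner's seed. Its states at the ends of the blocks form an $M$-bit tracker, because the rewards in block $j$ can be generated from $y_j$ and independent randomness.

Let $\mu_\pm$ be the law of $R_j=(R_{j,l})_{l\le N}$ when $y_j=\pm1$. Since $c_0\le1/4$,

$$\mathrm{KL}(\mu_+\|\mu_-)=N\epsilon\log\frac{1+\epsilon}{1-\epsilon}\le4N\epsilon^2\le\frac14.$$

Hence $\sum_R\min\{\mu_+(R),\mu_-(R)\}\ge\frac12e^{-1/4}>0.3$.

Write $\pi_\pm=\mathbb P(y_j=\pm1\mid s_{j-1},x_j)$. Every action in block $j$ is a function of $(s_{j-1},x_j,R_j)$. It therefore equals $-y_j$ with probability at least

$$\mathbb E\sum_R\min\{\pi_+\mu_+(R),\pi_-\mu_-(R)\}\ge0.3\,\mathrm{err}_j.$$

Let $X\le N^2$ be the total number of these wrong actions. We have shown that $\mathbb EX\ge0.3c_0N^2$ for every seed. The distribution of the instance does not depend on the seed, so the bound also holds after averaging over it.

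Instances that violate the norm constraints contribute at most $c_0N^2/20$ to $\mathbb EX$. Consequently, some fixed instance satisfying Assumption 1 has

$$\mathbb EX\ge c_0N^2/4.\tag{14}$$

Each wrong action costs $2\epsilon$, and $N\ge\sqrt T/2$. On this instance,

$$\mathrm{Reg}(T)\ge\tfrac12c_0^2N^{3/2}\ge\tfrac16c_0^2T^{3/4}\ge c\,T^{3/4}.\qquad∎$$

## 5 Application in Online Regression and Classification

Similar gaps between first-order and second-order methods occur with full feedback. In online least squares with bounded data, gradient descent has regret $O(\sqrt T)$ (Cesa-Bianchi et al., 1996). Forecasters that store a Gram matrix have regret $O(d\log T)$ (Vovk, 2001; Azoury and Warmuth, 2001). In classification with margin $\rho$, the Perceptron makes at most $1/\rho^2$ mistakes (Novikoff, 1962). Cutting-plane learners make $\mathrm{poly}(d)\log(1/\rho)$ mistakes (Maass and Turán, 1994).

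Theorem 5 shows that limited memory forces both gaps. The learners below obey Assumption 2, with a prediction in place of the action and a label in place of the reward. Their predictions need not be linear.

**Theorem 6.** *Fix $m\ge1$, let $c=c_0^3/8$, let $d$ be sufficiently large, and let $M\ge d$.*

1. *Suppose that (6) holds. For every $M$-bit forecaster, there are fixed $\theta^*,x_1,\dots,x_T$ in the unit ball and independent labels $R_t\in\{-1,1\}$ with means $x_t^\top\theta^*$ such that*
$$\mathbb E\sum_{t=1}^T\big[(\widehat R_t-R_t)^2-(x_t^\top\theta^*-R_t)^2\big]\ge c\sqrt T.$$
2. *Suppose that $1\le\rho^{-2}\le d\,(cd^2/(M\log d))^{m/2}$. For every $M$-bit classifier, there is a fixed sequence in the unit ball, separable with margin $\rho$, on which it makes at least $c/\rho^2$ mistakes in expectation.*

**Proof.** For part 1, use the blocks from the proof of Theorem 1, with feature $x_j$ and labels $R_{j,l}$. Treat the sign of the forecast as the action, so that (14) holds on some valid instance. The expected regret equals $\mathbb E\sum_t(\widehat R_t-x_t^\top\theta^*)^2$. Each wrong sign contributes at least $\epsilon^2$, so the total is at least $c_0^3N/4\ge c\sqrt T$.

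For part 2, if $\rho>c_0$, one unit vector with a uniformly random label suffices. Otherwise apply Theorem 5 with $N=\lfloor c_0^2/\rho^2\rfloor$ and memory $2M$, and delete the examples with label $0$. When the norm constraints hold, the remaining examples have margin at least $\epsilon\ge\rho$.

The classifier together with a counter of its rounds is a $2M$-bit tracker for large $d$. Its expected number of mistakes is thus at least $c_0N$. Invalid instances contribute at most $c_0N/20$. Some valid sequence therefore forces at least $c_0N/2\ge c/\rho^2$ expected mistakes. ∎

In particular, $d^{2-\delta}$ bits improve on neither first-order rate by more than a constant factor when $T$ and $1/\rho$ are polynomial in $d$.

## Appendix A. Useful Lemmas and Missing Proofs

### A.1 Standard Facts

All vectors whose entropy we take have finite second moments, so their conditional entropies are well defined in $[-\infty,\infty)$. We use the chain rule, data processing and the following facts.

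- If $h(X\mid Z)$ is finite, then $h(X\mid Z,Z')=h(X\mid Z)-I(X;Z'\mid Z)$. For discrete $Z'$, the information term is at most the Shannon entropy $H(Z')$.
- Applying a $Z$-measurable invertible affine map to $X$ changes $h(X\mid Z)$ by the expected logarithm of its absolute determinant.
- For $X\in\mathbb R^k$ and $\sigma>0$,
$$h(X\mid Z)\le\frac k2\log(2\pi\sigma^2)+\frac{\mathbb E\|X\|^2}{2\sigma^2}.\tag{15}$$
In particular, $\mathbb E\|X\|^2\le k\sigma^2$ implies $h(X\mid Z)\le k(\gamma+\log\sigma)$.
- An integer-valued $K$ satisfies $H(K)\le\log(1+\mathbb E|K|)+2$. This follows by comparing $|K|$ with a geometric variable and adding one bit for the sign.
- The Donsker–Varadhan inequality is $\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^f$.
- The Bretagnolle–Huber inequality is $\int\min\{dP,dQ\}\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ (Tsybakov, 2009, Lemma 2.6).
- A standard Gaussian $p\times p$ matrix has norm above $3\sqrt p$ with probability at most $e^{-p/2}$ (Davidson and Szarek, 2001). The same bound holds for the probability that a standard Gaussian vector in $\mathbb R^p$ has norm above $2\sqrt p$.

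### A.2 Proof of Theorem 3

Write $h_0=h(w\mid U,W)=p\gamma-\Delta$. Given $(U,W)$, draw independent copies $w_1,\dots,w_n$ of $w$, independently of $G$. Their conditional law has a density because $\Delta<\infty$, so they are almost surely linearly independent.

Let $e_1,\dots,e_n$ be their Gram–Schmidt orthonormalization, and put $g_i=Ge_i$. The $g_i$ are independent standard Gaussian vectors, and they are independent of $(U,W,w_1,\dots,w_n)$. Define

$$F_i=(U,W',w_1,\dots,w_i,g_1,\dots,g_i).$$

**Step 1: choosing a replica.** Let $Q_i$ be a $p\times(p-i)$ matrix whose columns form an orthonormal basis of $\{e_1,\dots,e_i\}^\perp$. Choose it measurably from $w_1,\dots,w_i$, with $Q_0=I$. Set $\Gamma_i=h(GQ_i\mid F_i)$ and $\sigma^2=s/(s+1)$.

Given $W'$, the entries of $G$ are independent Gaussians with variance $\sigma^2$. Moreover, $I(G;U\mid W')\le I(W,G;U)=J$. Therefore

$$\Gamma_0\ge p^2(\gamma+\log\sigma)-J.\tag{16}$$

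To bound $\Gamma_n$, put

$$G^\circ=G-\frac{W'}{s+1}=\sigma^2G-\frac{W}{s+1}.$$

Its squared Frobenius norm has mean $\sigma^2p^2$. Since $G$ is independent of $(W,e_i)$, we have $\mathbb E\|G^\circ e_i\|^2\ge\sigma^4p$. Thus

$$\mathbb E\|G^\circ Q_n\|_F^2\le\sigma^2p^2-\sigma^4np.$$

The difference $GQ_n-G^\circ Q_n$ is a function of $F_n$. Applying (15) in dimension $p(p-n)$ gives

$$\Gamma_n\le p(p-n)(\gamma+\log\sigma)+\tfrac12np(1-\sigma^2).\tag{17}$$

Both $-\log\sigma$ and $(1-\sigma^2)/2$ are at most $1/(2s)$. From (16) and (17),

$$\Gamma_0-\Gamma_n\ge np\Big(\gamma-\frac1s\Big)-J.\tag{18}$$

We now compute the increments of $\Gamma_i$. The pair $(F_{i-1},GQ_{i-1})$ generates the same $\sigma$-field as $(U,W,G,w_1,\dots,w_{i-1})$. Given these variables, $w_i$ has entropy $h_0$. Hence

$$I(w_i;GQ_{i-1}\mid F_{i-1})=h(w_i\mid F_{i-1})-h_0\le\Delta.$$

Given $(F_{i-1},w_i)$, the map $GQ_{i-1}\mapsto(g_i,GQ_i)$ is orthogonal. The chain rule then shows that

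$$\Gamma_{i-1}-\big(h(w_i\mid F_{i-1})-h_0\big)=h(g_i\mid F_{i-1},w_i)+\Gamma_i.$$

All terms are finite, by induction from (16). Rearranging,

$$\Gamma_{i-1}-\Gamma_i=h(w_i,g_i\mid F_{i-1})-h_0.$$

By (18), there is a deterministic index $i\le n$ such that

$$h(w_i,g_i\mid F_{i-1})\ge h_0+p\gamma-\eta,\qquad\text{where }\eta=\frac ps+\frac Jn.\tag{19}$$

Fix this index, and write $F=F_{i-1}$.

**Step 2: distance from the earlier replicas.** Let

$$r=\frac{\mathrm{dist}(w_i,\mathrm{span}\{w_1,\dots,w_{i-1}\})}{\sqrt p},\qquad\ell=-\mathbb E\log r.$$

Since $\mathbb Er^2\le1$, the quantity $\ell$ is well defined in $[0,\infty]$.

If $w_i$ were standard Gaussian given the earlier replicas, $pr^2$ would be chi-squared with $k=p-i+1>p/2$ degrees of freedom. The mean of $r^{-p/4}$ would then be

$$\prod_{l=1}^{p/8}\frac{p}{k-2l}\le4^{p/8}.$$

Under the actual law, $\mathcal D(w_i\mid w_1,\dots,w_{i-1})\le\Delta$. The Donsker–Varadhan inequality, applied conditionally on the earlier replicas, gives $p\ell/4\le\Delta+(p/8)\log4$. Therefore

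$$0\le\ell\le\frac{4\Delta}{p}+1.\tag{20}$$

**Step 3: proof of (8).** Put $Y_i=Gw_i/\sqrt p$. The tuple $(w_i,Y_i,U,W')$ has the same law as $(w,Y,U,W')$. We have

$$Y_i=\frac1{\sqrt p}\sum_{l<i}\langle w_i,e_l\rangle g_l+r\,g_i.\tag{21}$$

Given $(F,w_i)$, this is a known translation of a known multiple of $g_i$. Thus (19) implies

$$h(w_i,Y_i\mid F)\ge h_0+p\gamma-p\ell-\eta.\tag{22}$$

Since $h(w_i\mid Y_i,F)\le p\gamma$, it follows that

$$h(Y\mid U,W')\ge h(Y_i\mid F)\ge h_0-p\ell-\eta.$$

Combining this with (20) proves (8).

**Step 4: proof of (7).** We need an upper bound on $h(Y_i\mid F)$. Choose an $F$-measurable orthonormal basis whose first $i-1$ vectors span $g_1,\dots,g_{i-1}$. In this basis write $Y_i=(Y',Y'')\in\mathbb R^{i-1}\times\mathbb R^{k}$, where $k=p-i+1$. Since $\mathbb E\|Y'\|^2\le p$,

$$h(Y')\le(i-1)\big(\gamma+\tfrac12\log p\big),$$

with this term absent when $i=1$.

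By (21), $\|Y''\|^2$ is $r^2$ times a chi-squared variable that has $k$ degrees of freedom and is independent of $r$. Let $K=\lceil p\log r\rceil$. Then $\mathbb E[\|Y''\|^2\mid K]\le ke^{2K/p}$, so

$$h(Y'')\le H(K)+k\Big(\gamma+\frac{\mathbb EK}{p}\Big)\le H(K)+k(\gamma-\ell)+1.$$

Also $\mathbb E|\log r|=\ell+\mathbb E(\log r^2)_+\le\ell+1$. This gives $1+\mathbb E|K|\le p(\ell+2)$, and hence $H(K)\le\log p+\ell+3$. Adding the bounds and using $i\le n$, we obtain

$$h(Y_i\mid F)\le h(Y')+h(Y'')\le p\gamma-p\ell+n(\ell+\log p+4).\tag{23}$$

When (23) is subtracted from (22), the terms $p\ell$ cancel:

$$h(w\mid U,W',Y)\ge h(w_i\mid F,Y_i)\ge h_0-\eta-n(\ell+\log p+4).$$

Inequality (7) now follows from (20). ∎

### A.3 Proof of Proposition 2

The learner stores a vector $\theta_t$ in the unit ball whose coordinates are multiples of $1/(dT)$. It starts from $\theta_1=0$.

In round $t$, let $b$ be an action maximizing $x_{t,i}^\top\theta_t$, let $o$ be the other action, and let $g\ge0$ be the difference of their predicted means. Put $\alpha=T^{1/4}$, and play $o$ with probability $\pi=1/(2+\alpha g)$. After receiving reward $R$ for the chosen context $x$, form

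$$\theta_t-T^{-1/2}(x^\top\theta_t-R)\,x.$$

Project this vector onto the unit ball, and round each coordinate toward zero to obtain $\theta_{t+1}$.

Let $\zeta_i=|x_{t,i}^\top(\theta_t-\theta^*)|$ and $V_t=(1-\pi)\zeta_b^2+\pi\zeta_o^2$. Rounding moves the iterate by at most $1/T$, and so increases its squared distance to $\theta^*$ by at most $4/T$. Expanding the gradient step gives

$$\mathbb E\|\theta_{t+1}-\theta^*\|^2\le\mathbb E\|\theta_t-\theta^*\|^2-2T^{-1/2}\,\mathbb EV_t+8/T.$$

Therefore $\sum_t\mathbb EV_t\le\frac92\sqrt T$. By the Cauchy–Schwarz inequality,

$$\zeta_b+\zeta_o\le\sqrt{V_t(4+\alpha g)}\le\frac{\alpha V_t}4+\frac4\alpha+g.$$

If $o$ is optimal, the conditional regret of the round is at most $\zeta_b+\zeta_o-g$. If $b$ is optimal, it is at most $\pi(g+\zeta_b+\zeta_o)$. Since $\pi g\le1/\alpha$, both quantities are at most $\alpha V_t/4+6/\alpha$. Summing over $t$ gives $\mathrm{Reg}(T)\le(\frac98+6)T^{3/4}\le 8T^{3/4}$. ∎

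## Appendix B. Additional Discussion on Assumptions

**Bits and real numbers.** A memory lower bound must count bits, since one exact real number can encode a whole matrix. The known quadratic-memory upper bound survives this convention. Replace each reward by a random sign with the same mean, and round the contexts toward zero to multiples of $1/(dT^2)$. The resulting history is within total variation distance $1/T$ of a history from the exact linear model on the rounded contexts. This changes the regret by $O(1)$. SupLinUCB (Chu et al., 2011) needs only $O(\log T)$ Gram matrices and response vectors, whose entries now have $O(\log(dT))$ bits. It therefore attains $\widetilde O(\sqrt{dT})$ regret with $O(d^2\log^2(dT))$ bits.

**The context sequence.** The hard contexts are generated jointly with $\theta^*$, as Assumption 1 permits. They do not react to the learner's actions, seed or rewards. Their order matters, and Theorem 1 makes no claim about i.i.d. contexts.

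**The horizon.** The constant $c(m)$ from our proof decays doubly exponentially in $m$. The result is sharp up to a constant factor for each fixed polynomial range of horizons. It does not determine the trade-off at much longer horizons, such as $T=\exp(d^{\Omega(1)})$.
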